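# Exactness of frequency-domain criteria for cycle slipping in circuits with periodic nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard guarantee that a phase-locked loop slips finitely many cycles combines a frequency-domain inequality for the filter with an algebraic inequality for the phase detector. We ask whether the algebraic inequality can be weakened when the detector is fixed and the filter is known only to satisfy the frequency-domain one. We consider Volterra equations whose periodic nonlinearity has nonzero mean and two simple zeros per period. For filters whose Nyquist curve lies in a disc, the criterion is exact if and only if two pulses, generated by the two lobes of the nonlinearity, have proportional amplitude spectra. This gives the exact worst-case pull-in range for triangular detectors. For the sine-shaped detector the criterion is never exact, even with its slope-dependent term, although the disc criterion becomes asymptotically exact as the detuning vanishes. Near the hold-in limit of a smooth detector with a single nondegenerate peak, we find the sharp asymptotics of the largest admissible disc. Its radius exceeds the classical one by an unbounded factor.

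## I. Introduction

A phase-locked loop (PLL) drives an oscillator by a filtered periodic function of its phase error. Its model is therefore a linear system with periodic feedback, a structure it shares with pendulums and synchronous machines [1], [2]. Before locking, the phase error may cross several periods of the detector characteristic. Counting these *slipped cycles* is a problem that goes back to Stoker [3].

Deterministic bounds on their number were obtained by Ershova and Leonov [4], building on the Bakaev–Guzh procedure [5]. They were carried over to Volterra equations in [1]. Smirnova, Proskurnikov and Utina [6] give sharper bounds that use the slopes of the nonlinearity. Further refinements appear in [7], [8], and the nonlocal reduction method for such equations in [9]. All these results are sufficient conditions, and the bound in [6] tends to infinity on the boundary of its algebraic condition. To our knowledge, it has not been asked whether anything happens to the circuit on that boundary.

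Exactness has been studied in absolute stability theory [10], [11], where the linear part is fixed and the nonlinearity varies. In a PLL the opposite setting is natural, since the detector is known while the filter contains uncertain delays and parasitic dynamics.

In this paper we show that the answer depends on the shape of the detector. For disc constraints we characterize the detectors for which the criterion is exact, and we find how fast the number of slipped cycles grows near the boundary. For all other detectors we extend the criterion beyond the boundary.

Two of our tools have precedents. Dynamic multipliers are standard in the theory of integral quadratic constraints [12]. Our rotating solutions are pulse trains in which each slip triggers a later one, a mechanism known for the delayed Adler equation [13].

## II. Problem setup

As in [6], consider the equation
$$\dot\sigma(t)=\alpha(t)+\rho\varphi(\sigma(t-h))-\int_0^t\gamma(t-s)\varphi(\sigma(s))\,ds. \tag{1}$$
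Here $h\ge0$, and $\alpha,\gamma$ are piecewise continuous and decay exponentially. Put $u=-\varphi(\sigma)$ and $v=\dot\sigma$ for $t\ge0$, and $u=v=0$ for $t<0$. After the contribution of the initial function is included in $\alpha$, equation (1) reads
$$v=\alpha+Ku,\qquad K(p)=-\rho e^{-hp}+\int_0^\infty\gamma(t)e^{-pt}dt .$$

The function $\varphi$ is Lipschitz and $\Delta$-periodic, with negative mean. It has exactly two zeros per period, near which it is $C^1$ with nonzero slope. The *driving lobe* $\{\varphi<0\}$ has length $\ell_+$ and area $A_+$. The *braking lobe* $\{\varphi>0\}$ has length $\ell_-$ and area $A_-<A_+$. Let
$$A=A_++A_-,\qquad \nu=(A_+-A_-)/A .$$

We write $n=(\sigma(T)-\sigma(0))/\Delta$, so the number of slipped cycles is $N=\sup_T\lfloor|n|\rfloor$. A *rotation* is a solution with $\sigma(t+L)=\sigma(t)+\Delta$ for some $L>0$. Hats denote Fourier transforms. Unless stated otherwise, $\|\cdot\|$ is the $L^2$ norm, taken up to time $T$ for the solution and over all times for the forcing. For bounded measurable $\Delta$-periodic $g$,
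$$\Big|\int_0^Tg(\sigma)v\,dt-n\int_0^\Delta g\Big|\le 2\int_0^\Delta|g|. \tag{2}$$

Let $\vartheta,\varepsilon,\delta>0$ and $\tau\ge0$. When $\tau>0$, we also assume that $\varphi\in C^2$ and $\alpha_1\le\varphi'\le\alpha_2$. The frequency-domain inequality of [6] is
$$\operatorname{Re}\{\vartheta K-\tau(K+i\omega/\alpha_1)^*(K+i\omega/\alpha_2)\}-\varepsilon|K|^2-\delta\ge0, \tag{3}$$
where $K=K(i\omega)$ and $\omega\in\mathbb R$. Define
$$P=\sqrt{\varepsilon+\tau\Big(1-\frac{\varphi'}{\alpha_1}\Big)\Big(1-\frac{\varphi'}{\alpha_2}\Big)},\qquad 
\vartheta_0=\frac{2\sqrt\delta\int_0^\Delta P|\varphi|}{A_+-A_-}.$$
Theorem 1 of [6] bounds $N$ when (3) holds and $\vartheta<\vartheta_0$. The bound is proportional to $(\vartheta_0-\vartheta)^{-1}$.

For $\tau=0$, inequality (3) describes a disc:
$$|K(i\omega)-k_0|\le\kappa k_0,\qquad k_0=\frac{\vartheta}{2\varepsilon},\quad\kappa^2=1-\frac{4\varepsilon\delta}{\vartheta^2}. \tag{4}$$
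The condition $\vartheta<\vartheta_0$ then becomes the classical one,
$$\kappa<\kappa_0:=\sqrt{1-\nu^2}.$$
The centre $k_0$ can be changed at will by rescaling time. Under (4), finiteness of $N$ implies locking. Indeed, (2) gives $u\in L^2$, and $u$ is Lipschitz, so $u\to0$.

Our goal is to find the true threshold
$$\kappa^*:=\sup\{\kappa<1:\ N<\infty\text{ for every }K\text{ satisfying (4) and every solution}\}.$$

We shall use an elementary equivalence. For $0<r<1$,
$$|X-Y|\le r|X+Y|\iff|X-k_0Y|\le\kappa k_0|Y|, \tag{5}$$
where $k_0=(1+r^2)/(1-r^2)$ and $\kappa=2r/(1+r^2)$.

## III. Phase error estimates and their exactness

Inequality (3) corresponds to the quadratic form
$$F(v,u,\dot u)=-\vartheta vu+\varepsilon v^2+\delta u^2+\tau(v+\dot u/\alpha_1)(v+\dot u/\alpha_2).$$
Third components are omitted throughout when $\tau=0$. We start with a version of Popov's lemma (cf. [6, Lemma 1]).

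**Lemma 1.** *Let (3) hold. Let $y$ be locally Lipschitz and vanish for $t\le-1$, with $|y|\le2\max|\varphi|$. Let $w=(f+Ky,y,\dot y)$, where $f\in L^2$. Then*
$$\int_{-\infty}^TF(w)\,dt\le C(1+\|f\|\|w\|),$$
*where $C$ does not depend on $K,f,y,T$.*

*Proof.* Continue $y|_{(-\infty,T]}$ linearly to zero on $[T,T+1]$, and call the result $y_T$. By (3) and Plancherel's theorem, $\int_{\mathbb R}F(Ky_T,y_T,\dot y_T)\le0$. The part over $(T,\infty)$ is at least $-C$, because $F(v,u,\dot u)\ge-C(u^2+\dot u^2)$. Adding $f$ to the first argument increases $F$ by at most $C|f||w|$. ∎

Let $F_0$ denote $F$ at $\vartheta=\vartheta_0$, and also its symmetric bilinear form. Put
$$V=\sqrt\delta\,|\varphi|/P,\qquad W=(V,-\varphi,-\varphi'V).$$
Let $\sigma_\pm(t)$ be solutions of $\dot\sigma=V(\sigma)$ that traverse the two lobes, and define
$$\Gamma(s)=\sum_\pm\int_{\mathbb R}F_0\big(W(\sigma_\pm(t)),W(\sigma_\pm(t-s))\big)\,dt .$$
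This function is even, and the definition of $\vartheta_0$ says that $\Gamma(0)=0$.

**Theorem 1.** *Suppose $\Gamma\not\equiv0$. Then there exist $\eta_0,C>0$, independent of $K$, such that if (3) holds with $|\vartheta-\vartheta_0|\le\eta_0$, every solution of (1) satisfies*
$$N\le C\big(1+\|\alpha\|^2+\sup_\omega|K(i\omega)|^2\big).$$

Define the *lobe pulses* $f_\pm(t)$ as the velocities of the solutions of $\dot\sigma=|\varphi(\sigma)|$ that traverse the two lobes. They decay exponentially, and $\int f_\pm=\ell_\pm$, $\int f_\pm^2=A_\pm$. We call the lobes *homometric* if
$$|\hat f_-(\omega)|=r|\hat f_+(\omega)|\quad\text{for all }\omega\in\mathbb R$$
with a constant $r$. Necessarily $r^2=A_-/A_+$.

**Theorem 2.** *One has $\kappa^*\ge\kappa_0$, with equality if and only if the lobes are homometric. In that case, for every $\kappa\in(\kappa_0,1)$, some rational $K$ satisfying (4) admits a rotation.*

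Let $\Lambda(\kappa)$ be the worst-case number of slips per unit energy of forcing:
$$\Lambda(\kappa)=\sup_{|K(i\omega)-1|\le\kappa}\ \limsup_{E\to\infty}\frac1E\sup\{N:\|\alpha\|^2\le E\}.$$

**Theorem 3.** *Let $0\le\kappa<\kappa_0$ and $d=\kappa_0-\kappa$. If the lobes are homometric, then*
$$\frac{\nu}{Ad^2}\le\Lambda(\kappa)\le\frac{\nu+\sqrt{2d}}{Ad^2}.$$
*Otherwise $\Lambda$ is bounded on $[0,\kappa_0)$.*

### A. Proof of Theorem 1

Extend $u$ linearly to zero on $[-1,0]$. Then $v=f+Ku$ on $\mathbb R$, with $\|f\|\le\|\alpha\|+C\sup|K(i\omega)|$. Put $w=(v,u,\dot u)$. For $t\ge0$ put $e=v-V(\sigma)$, and let
$$E=\|e\|^2,\qquad Z=1+|n|+E .$$
By (2), $\|v\|^2+\|V(\sigma)\|^2=E+2n\int_0^\Delta V+O(1)$. Hence
$$\|w\|^2\le CZ,\qquad n\ge Z-C(1+E). \tag{6}$$
For $t\ge0$ we have
$$F_0(w)=P^2e^2+(\vartheta_0\varphi+2\sqrt\delta P|\varphi|)\,v .$$
The function in parentheses has zero mean, so $\int_{-\infty}^TF_0(w)\ge\varepsilon E-C$.

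Fix $s>0$ with $\Gamma(s)\ne0$, and let $\Psi$ be the time $-s$ map of $\dot\sigma=V(\sigma)$. Gronwall's inequality gives
$$|\sigma(t-s)-\Psi(\sigma(t))|\le C\int_{t-s}^t|e|\qquad(t\ge s).$$
The function $W$ is Lipschitz, and $w=W(\sigma)+O(|e|)$. Therefore $w(t-s)$ and $W(\Psi(\sigma(t)))$ differ by $O(\sqrt{1+E})$ in $L^2(0,T)$. Also $w=(W/V)(\sigma)\,v+O(|e|)$, where $W/V$ is bounded (we set it to zero at the zeros of $\varphi$).

Apply (2) to $g=F_0(W/V,W\circ\Psi)$, whose integral over a period is $\Gamma(s)$. This gives
$$\int_{-\infty}^TF_0(w(t),w(t-s))\,dt=n\Gamma(s)+O\big(\sqrt{Z(1+E)}\big).$$

Now let $\tilde w(t)=w(t)+\eta w(t-s)$, where $|\eta|\le1$ and $\eta\Gamma(s)>0$. By (6) and Young's inequality,
$$\int_{-\infty}^TF(\tilde w)\ge\Big(\frac\varepsilon2-C|\eta|\Big)E+\big(2\eta\Gamma(s)-C\eta^2-C|\vartheta-\vartheta_0|\big)Z-C .$$
Choose first $|\eta|$ and then $\eta_0$ small. The right-hand side is then at least $cZ-C$ with $c>0$. Since $K$ commutes with delays, Lemma 1 bounds the left-hand side by $C(1+\|f\|\sqrt Z)$. Thus $Z\le C(1+\|f\|^2)$ for all $T$. ∎

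### B. Construction of rotations

A *chain* is a list of $C^1$ functions $\sigma_1,\dots,\sigma_m$ on $\mathbb R$ with the following properties:

- their derivatives $v_j$ decay exponentially at $\pm\infty$;
- their limits are zeros of $\varphi$;
- $\sigma_j(+\infty)=\sigma_{j+1}(-\infty)$, where $\sigma_{m+1}=\sigma_1+\Delta$.

Put $u_j=-\varphi(\sigma_j)$. For $z^m=1$ put
$$\mathcal V_z=\sum_jz^j\hat v_j,\qquad\mathcal U_z=\sum_jz^j\hat u_j .$$

**Lemma 2.** *Suppose that, for each $z$, a chain satisfies $\mathcal V_z(0)\ne0$ and*
$$|\mathcal V_z-k_0\mathcal U_z|\le\kappa k_0|\mathcal U_z|\quad\text{on }\mathbb R .$$
*Then for every $\kappa'\in(\kappa,1)$ some rational $K$ with $|K(i\omega)-k_0|\le\kappa'k_0$ admits a rotation. In particular, $\kappa^*\le\kappa$. The integral of $u^2$ over a period can be made arbitrarily close to $\sum_j\int u_j^2$.*

*Proof.* Rescale time so that $k_0=1$.

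*An approximate rotation.* For large $L$, let $v^0(t)=\sum_{j\in\mathbb Z}v_j(t-jL/m)$, with indices taken modulo $m$. Define $u^0$ in the same way. A suitable primitive $\sigma^0$ of $v^0$ is exponentially close to $\sigma_j(t-jL/m)$ for $|t-jL/m|\le L/2m$ and $1\le j\le m$. Thus
$$\sigma^0(t+L)=\sigma^0(t)+\Delta,\qquad u^0+\varphi(\sigma^0)=O(e^{-cL}).$$

Let $\omega_k=2\pi k/L$, and write $g[k]=\int_0^Lge^{-i\omega_kt}dt$. Then $v^0[k]=\mathcal V_z(\omega_k)$ and $u^0[k]=\mathcal U_z(\omega_k)$ with $z=e^{-2\pi ik/m}$. Hence
$$v^0[k]=(1+b_k)u^0[k],\qquad|b_k|\le\kappa,\quad b_{-k}=\bar b_k .$$

Call $k$ *low* if $|\omega_k|\le\Omega:=4\operatorname{Lip}\varphi$. The functions $\mathcal U_z$ are analytic near $\mathbb R$ and nonzero at $0$. So they have finitely many zeros $\xi_1,\dots,\xi_J$ in $[-\Omega,\Omega]$, all nonzero and of finite order.

For each $i$, the set of $L$ with $\operatorname{dist}(L\xi_i/2\pi,\mathbb Z)<1/(4J)$ has density $1/(2J)$. We take $L$ large and outside all these sets. Then
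$$|u^0[k]|\ge L^{-C}\quad\text{for all low }k. \tag{7}$$

*The filter.* Fix $\eta>0$ with $\kappa+2\eta<\kappa'$, and consider
$$K_c(p)=1+\sum_{|k|\le M}\frac{c_k\zeta}{p+\zeta-i\omega_k},\qquad\zeta>0 .$$
The low coefficients range over the compact convex set $\mathcal C$ given by $|c_k-b_k|\le\eta$ and $c_{-k}=\bar c_k$. For the other $|k|\le M$ we put $c_k=b_k$, and for $|k|>M$ we put $c_k=0$. For fixed $L,M$ and small $\zeta$, we have $|K_c(i\omega)-1|\le\kappa'$. Also $K_c(i\omega_k)=1+c_k+O(\zeta)$, uniformly in $k$ and $c$.

*High harmonics.* Seek $\sigma=\sigma^0+\xi$, where $\xi$ is real, $L$-periodic and has no low harmonics. With $u=-\varphi(\sigma)$, require
$$i\omega_k\xi[k]=K_c(i\omega_k)u[k]-v^0[k]\qquad(k\text{ not low}).$$
By the choice of $\Omega$, this is a fixed point problem for a contraction of $L^2(0,L)$ with constant $1/2$. Its solution belongs to $H^1$ and depends continuously on $c$.

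The residual at $\xi=0$ has two parts. The part due to $u^0+\varphi(\sigma^0)$ is exponentially small in $L$. The other has coefficients $(K_c(i\omega_k)-1-b_k)u^0[k]$, and is made equally small by taking $M$ large and then $\zeta$ small. So $\xi$ is exponentially small in $L^2(0,L)$, uniformly in $c$.

*Low harmonics.* For low $k$, (7) now gives $v^0[k]/u[k]=1+b_k+o(1)$ as $L\to\infty$. Hence the continuous map
$$c_k\mapsto c_k+v^0[k]/u[k]-K_c(i\omega_k)$$
sends $\mathcal C$ into itself. At a Brouwer fixed point, $v[k]=K_c(i\omega_k)u[k]$ for all $k$.

Therefore $v(t)=u(t)+\int_0^\infty\gamma(s)u(t-s)\,ds$, where $\gamma$ is the kernel of $K_c-1$. This is (1) with $\alpha(t)=\int_t^\infty\gamma(s)u(t-s)\,ds$. The last claim holds because $u-u^0$ is exponentially small. ∎

### C. Proofs of Theorems 2 and 3

*The upper bound on $\Lambda$.* Let $|K-1|\le\kappa<\kappa_0$. Put $U=\|u\|$ and $E=\|v-\nu|u|\|^2$. The function $\nu|\varphi|+\varphi$ has zero mean, so (2) gives
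$$\|v-u\|^2=\kappa_0^2U^2+E+O(1).$$
Hence $\sqrt{\kappa_0^2U^2+E}\le\kappa U+B$ with $B=\|\alpha\|+C$. It follows that $U\le B/d$ and $E\le2\kappa UB+B^2\le2B^2/d$. Applying (2) to $|\varphi|$, we obtain
$$|n|A\le\nu U^2+U\sqrt E+C\le(\nu+\sqrt{2d})B^2/d^2+C .$$
This proves the upper bound, and recovers the known inequality $\kappa^*\ge\kappa_0$.

*Lobes that are not homometric.* Take $\tau=0$, $\varepsilon=1$ and $\delta=\nu^2$. Then $\vartheta_0=2$, and (3) at $\vartheta=2$ reads $|K-1|\le\kappa_0$. We have
$$W(\sigma_\pm(t))=(\nu,\pm1)f_\pm(\nu t),\qquad F_0(\nu,\pm1)=2\nu(\nu\mp1).$$
So $\hat\Gamma(\nu\omega)$ is a nonzero multiple of $(1+\nu)|\hat f_-(\omega)|^2-(1-\nu)|\hat f_+(\omega)|^2$, and $\Gamma\not\equiv0$. Theorem 1 with $\vartheta=2$ bounds $\Lambda$. With $\vartheta=2+\eta_0$ it gives $\kappa^*>\kappa_0$.

*Homometric lobes.* The two solutions of $\dot\sigma=|\varphi(\sigma)|$ form a chain with
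$$\mathcal V_z+\mathcal U_z=2z\hat f_+,\qquad\mathcal V_z-\mathcal U_z=2\hat f_-,\qquad\mathcal V_z(0)=(z+r)\ell_+\ne0 .$$
By (5), Lemma 2 applies with $k_0=1/\nu$ and $\kappa=\kappa_0$. This completes the proof of Theorem 2.

Now rescale time so that the centre is $1$. We obtain a rotation for a filter $1+S$ with $|S|\le\kappa'$, where $\kappa'$ is close to $\kappa_0$ and $\int_0^Lu^2$ is close to $A/\nu$. On $[0,jL]$, the same function solves (1) with the filter $1+(\kappa/\kappa')S$ and the forcing
$$\alpha^{(j)}=\alpha+(1-\kappa/\kappa')(Su)\mathbf 1_{[0,jL]} .$$
It slips $j$ cycles, and $\|\alpha^{(j)}\|\le\|\alpha\|+(\kappa'-\kappa)(j\int_0^Lu^2)^{1/2}$. Letting $j\to\infty$ and then $\kappa'\to\kappa_0$ gives $\Lambda\ge\nu/(Ad^2)$. ∎

### D. Chains for other detectors

Time reversal preserves amplitude spectra, and this provides chains when the lobes are not homometric. Let $\varphi\in C^2$, and shift $\sigma$ so that the braking lobe is $(-a,a)$. For $0<\kappa<1$ consider
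$$\dot x=-\varphi(x)-\kappa\varphi(y),\qquad\dot y=\varphi(y)+\kappa\varphi(x) \tag{8}$$
in the rectangle $\Pi=(a,\Delta-a)\times(-a,a)$. The corners $(a,a)$ and $(\Delta-a,-a)$ are saddles, $(\Delta-a,a)$ is a sink, and $(a,-a)$ is a source. One unstable separatrix of $(a,a)$ enters $\Pi$.

**Lemma 3.** *Let $\ell_+\ne\ell_-$. If for $\kappa=\kappa_1$ this separatrix does not tend to the sink within $\Pi$, then $\kappa^*\le\kappa_1$.*

*Proof.* Both $x+\kappa y$ and $y+\kappa x$ increase in $\Pi$. So the separatrix leaves $\Pi$, tends to the sink, or tends to the other saddle.

The flow is transversal to the sides, and points inward on the two sides adjacent to the sink. The first two alternatives are therefore open in $\kappa$. The second holds for small $\kappa$, since at $\kappa=0$ the separatrix is the side $y=a$. Hence the saddles are connected for some $\kappa\le\kappa_1$.

The chain $\sigma_1(t)=x(t)$, $\sigma_2(t)=y(-t)+\Delta$ then satisfies
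$$v_1(t)-u_1(t)=\kappa u_2(-t),\qquad v_2(t)-u_2(t)=\kappa u_1(-t).$$
Thus $\mathcal V_z-\mathcal U_z=\kappa z\overline{\mathcal U_z}$ and $\mathcal V_z(0)=z\ell_++\ell_-\ne0$ for $z=\pm1$. Lemma 2 applies. ∎

## IV. Examples

**Triangular detector.** Suppose the graph of $|\varphi|$ over the braking lobe is a copy of its graph over the driving lobe, scaled by $r$ and possibly mirrored. Then $f_-(t)=rf_+(\pm t)$ up to a shift, so the lobes are homometric.

This covers $\varphi=\varphi_0-\beta$, where $\varphi_0$ is a triangular wave between $-1$ and $1$ and $\beta\in(0,1)$ is the detuning. Here $r=(1-\beta)/(1+\beta)$, so
$$\kappa^*=\frac{1-\beta^2}{1+\beta^2}.$$
Equivalently, consider the filters whose Nyquist curve lies in the disc with diameter $[k_1,k_2]\subset(0,\infty)$. All of them lock if $\beta<\sqrt{k_1/k_2}$. Some rational one admits a rotation if $\sqrt{k_1/k_2}<\beta<1$.

**Sine-shaped detector.** The detector in the example of [6] behaves differently.

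**Theorem 4.** *Let $\varphi=\sin\sigma-\beta$ with $0<\beta<1$.*

*1) For all $\varepsilon,\delta>0$, $\tau\ge0$ and $\alpha_2=-\alpha_1\ge1$, one has $\Gamma\not\equiv0$. So Theorem 1 applies, and $\kappa^*>\kappa_0$.*

*2) One has $\kappa^*\le(1-q)/(1+q)$, where $q\in(0,1)$ is the unique root of*
$$J(q):=\int_0^\beta(\beta-c)(1-c^2)^{-1-1/(2q)}dc=q .$$

*3) As $\beta\to0$, $\;1-\kappa^*\sim1-\kappa_0\sim\pi^2\beta^2/8$.*

For instance, let $k_2=2k_1$. The classical criterion guarantees locking for $\beta\le0.81$. Since $J(1/2)=\frac12\beta\operatorname{artanh}\beta$, part 2 shows that locking can fail for $\beta\ge0.84$.

*Proof of 1).* With $\lambda=\sqrt{1-\beta^2}$, the lobe pulses are
$$f_\pm(t)=\frac{\lambda^2}{\cosh\lambda t\mp\beta},\qquad\hat f_\pm(\omega)=\frac{2\pi\sinh(\ell_\pm\omega/2\lambda)}{\sinh(\pi\omega/\lambda)} .$$
Since $\ell_-<\ell_+$, we have $\hat f_-/\hat f_+<\ell_-/\ell_+$ for $\omega\ne0$. Plancherel's theorem gives $A_-/A_+<\ell_-^2/\ell_+^2$.

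Let $m_\pm$ be the integrals of $P$ over the lobes, and let $X_\pm=\ell_\pm m_\pm$. The function $P$ is nondecreasing in $|\sin\sigma|$ and is at most $\bar P=\sqrt{\varepsilon+\tau}$. The driving lobe consists of a translate of the braking lobe by $\pi$ and of points with $|\sin\sigma|\le\beta$. Hence $m_-/\ell_-\ge m_+/\ell_+$, and so $X_-/X_+>A_-/A_+$. This means that
$$X_+-X_-<\nu(X_++X_-).$$
Now $\int W(\sigma_\pm)\,dt=(\ell_\pm,\pm m_\pm/\sqrt\delta,0)$ and $\vartheta_0\le2\sqrt\delta\bar P/\nu$. Therefore
$$\int_{\mathbb R}\Gamma=\sum_\pm\Big(\bar P^2\ell_\pm^2+m_\pm^2\mp\frac{\vartheta_0}{\sqrt\delta}X_\pm\Big)\ge2\bar P(X_++X_-)-\frac{\vartheta_0}{\sqrt\delta}(X_+-X_-)>0 .$$

*Proof of 2).* The root exists and is unique, since $J$ is positive and decreasing and $J(1)=1-\lambda<1$. After a shift, $\varphi=\cos\sigma-\beta$ with $\beta=\cos a$.

In (8) take $\kappa=(1-q)/(1+q)$, $x=\theta+\psi$ and $y=\theta-\psi$. Then
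$$\dot\theta=(1-\kappa)\sin\theta\sin\psi>0\ \text{ in }\Pi,\qquad\dot\psi=(1+\kappa)(\beta-\cos\theta\cos\psi).$$
It follows that
$$\frac{d}{d\theta}\big(\cos\psi\,\sin^{-1/q}\theta\big)=-\frac\beta q\sin^{-1-1/q}\theta .$$
The separatrix starts at $\theta=a$, $\psi=0$. To reach the sink, where $\theta=\pi$, it must pass $\theta=\pi-a$. Integrating up to that point gives
$$(1+\cos\psi)\sin^{-1/q}a=2(1-J(q)/q)=0 .$$
This is impossible in $\Pi$, so Lemma 3 applies.

*Proof of 3).* Since $\nu\sim\pi\beta/2$, we have $1-\kappa_0\sim\pi^2\beta^2/8$. It remains to bound $\kappa^*$ from above. We seek a chain of three functions that solves
$$\dot\sigma_j-u_j=r(\dot\sigma_{j+1}+u_{j+1}),\qquad j\in\mathbb Z/3 . \tag{9}$$
Let $\sigma_*=\arcsin\beta$ and $\sigma^*=\pi-\sigma_*$. The chain should join the equilibria
$$O_1=(\sigma_*,\ \sigma^*,\ \sigma_*+2\pi),\qquad O_2=(\sigma^*,\ \sigma_*+2\pi,\ \sigma_*+2\pi).$$
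Such a chain has $|\mathcal V_z-\mathcal U_z|=r|\mathcal V_z+\mathcal U_z|$ and $\mathcal V_z(0)=z\ell_-+z^2\ell_+\neq0$. By (5) and Lemma 2, it yields $\kappa^*\le2r/(1+r^2)$.

Summing (9) gives $(1-r)\sum\dot\sigma_j=(1+r)\sum u_j$, while the differences $\sigma_i-\sigma_j$ obey equations that are regular at $r=1$. So (9) is a slow–fast system with small parameter $1-r$. The function $H=\sum(\beta\sigma_j+\cos\sigma_j)$ satisfies
$$\dot H=\tfrac14(1-r^2)\sum(\dot\sigma_j+u_j)^2,\qquad H(O_2)-H(O_1)=2\pi\beta . \tag{10}$$

At $r=1$, $\beta=0$, the reduced flow on the surface $\sum u_j=0$ has the connection
$$\dot\sigma_1=\sin\sigma_1,\qquad\sigma_2=\sigma_1+\pi,\qquad\sigma_3=2\pi .$$
Along it $\sum\cos\sigma_j=1$, so the surface is normally attracting there. The ends of the connection are nondegenerate critical points of the first integral $H$ on this surface. They are therefore hyperbolic saddles, with eigenvalues $\pm1$. The integral of $\sum(\dot\sigma_j+u_j)^2$ along the connection equals $8$.

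By Fenichel's theorem [14], a compact normally attracting piece of the surface persists as a locally invariant surface containing the nearby equilibria. This surface and its slow vector field depend smoothly on $(r,\beta)$ up to $(1,0)$.

On its section $\sigma_1=\pi/2$, the function $H$ is a local coordinate near the connection. By (10), the unstable separatrix of $O_1$ and the stable separatrix of $O_2$ meet the section at values of $H$ that differ by
$$(1-r^2)(2+o(1))-2\pi\beta .$$
This difference is continuous in $r$, so it vanishes for some $r$ with $1-r^2\sim\pi\beta$. For that $r$,
$$1-\kappa^*\ge\frac{(1-r)^2}{1+r^2}\sim\frac{\pi^2\beta^2}8 .\qquad∎$$

## V. Extension: detuning close to the hold-in limit

At the other end of the detuning range, the classical radius has the wrong order of magnitude.

**Theorem 5.** *Let $\varphi=\varphi_0-\beta$, where $\varphi_0\in C^2$ attains its maximum at a single point of the period and $\varphi_0''<0$ there. Then, as $\beta\uparrow\max\varphi_0$,*
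$$\kappa^*\sim\ell_-/\Delta,\qquad\text{whereas}\qquad\kappa_0\asymp\ell_-^{3/2}.$$
*In particular, $\kappa^*\sim\pi^{-1}\arccos\beta$ for the sine-shaped detector.*

The proof measures the cost of crossing the braking lobe after a low-pass filter. The following lemma rests on the usual linearization of the Riccati equation.

**Lemma 4.** *Let $b,c,\lambda>0$ and $1\le M\le cb/(2\lambda)$. Suppose that on $[0,T]$*
$$\dot\sigma\le c\sigma^2-\lambda^2/c+I,\qquad I=\dot x+2\lambda x\in L^2,$$
*with $\sigma(0)=-b$ and $\sigma(T)=b$. Then*
$$\sqrt{\lambda\coth\lambda T}\le(1+1/M)\,c\|x\|+2M\|I\|/b .$$

*Proof.* Let $y>0$ solve $\dot y=-c\sigma y$, normalized by
$$cb\,(y(0)^2+y(T)^2)+\int_0^T(\dot y^2+\lambda^2y^2)=1 .$$
Put $\psi=y^2$. Multiplying the differential inequality by $c\psi$ and integrating by parts gives $1\le c\int I\psi$.

Define
$$H_0=\frac{\tanh\lambda T}{\lambda},\qquad H=H_0+\frac1{cb},\qquad e(t)=cb\,y(0)^2+\int_0^t(\dot y^2+\lambda^2y^2).$$
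Let $k$ solve $\dot k=\lambda^2-k^2$ with $k(0)=cb$. Then $(ky^2)'\le\dot e$, and $1/k\le H$ by the subadditivity of $\tanh$. So $\psi\le He$, and symmetrically $\psi\le H(1-e)$. Consequently
$$\int(\dot\psi^2+4\lambda^2\psi^2)=4\int\psi\dot e\le4H\int_0^1\min(e,1-e)\,de=H .$$

Write $\psi=\psi_0+\psi_1$, where $\ddot\psi_1=4\lambda^2\psi_1$ and $\psi_0$ vanishes at both ends. The two parts are orthogonal for the quadratic form above, so $\|2\lambda\psi_0-\dot\psi_0\|^2\le H$.

Next, $\sinh2\lambda t/\sinh2\lambda T\le e^{-2\lambda(T-t)}$, and the latter function has squared norm at most $H_0$. Since $\psi(0)+\psi(T)\le1/(cb)$, we get $\|\psi_1\|\le\sqrt{H_0}/(cb)$. Therefore
$$1\le c\sqrt H\|x\|+\sqrt{H_0}\|I\|/b .$$
If $H_0\ge M/(cb)$, then $H\le(1+1/M)H_0$ and the claim follows.

Otherwise $\lambda H_0\le1/2$, so $T\le2H_0$. Also $\psi\le H/2\le M/(cb)$. Then $1\le c\int I\psi\le\sqrt{2H_0}\,M\|I\|/b$, and the claim follows again. ∎

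*Proof of Theorem 5.* Place the braking lobe at $(-a,a)$, so that $\ell_-=2a\to0$. Since $A_-\asymp a^3$, we have $\kappa_0=2\sqrt{A_+A_-}/A\asymp a^{3/2}$. Fix $\eta\in(0,1)$.

*Upper bound.* Take $\kappa=(1+\eta)2a/\Delta$, and fix $b>0$ with $(1+\eta)(1-2b/\Delta)>1$. Suppose the separatrix of (8) tends to the sink within $\Pi$.

Since $\varphi(y)=O(a^2)$ in $\Pi$, the variable $x$ passes from $b$ to $\Delta-b$ in time $O(1)$. During that time $y+\kappa x$ changes by $O(a^2)$. So, for small $a$, $y$ drops by more than $2a$, which is impossible in $\Pi$. Lemma 3 gives $\kappa^*\le\kappa$.

*Lower bound.* Let $|K-1|\le\kappa=(1-\eta)2a/\Delta$. Put
$$I=v-u,\qquad b=a^{2/5},\qquad G=[-b,b]+\Delta\mathbb Z .$$
Below, $C$ is independent of $a$. The letter $D$ denotes finite quantities that may depend on $a$ and on the solution, but not on $T$. Indicators of sets are evaluated at $\sigma(t)$.

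On $[-b,b]$, the ratio $-\varphi/(\sigma^2-a^2)$ tends uniformly to a positive constant. Hence $-\varphi\le c\sigma^2-\lambda^2/c$ there, with $c\asymp1$ and $\lambda\sim ca$. Let $\mathcal L=(p+2\lambda)^{-1}$ and $x=\mathcal LI$. Since $\mathcal L$ commutes with $K$,
$$\|I\|\le\kappa\|u\|+D,\qquad\|x\|\le\kappa\|\mathcal Lu\|+D. \tag{11}$$

*Step 1: rough bounds.* Use $u^2=uv-uI$ and (2), first with $g=\varphi$ and then with $g=\varphi\mathbf 1_G$. Together with (11), this gives
$$\|I\|\le Ca\sqrt{|n|}+D,\qquad\|u\mathbf 1_G\|\le Cb^{3/2}\sqrt{|n|}+D .$$
Outside $G$ we have $u\ge\operatorname{dist}(\sigma,\Delta\mathbb Z)^2/C$. So the time spent there satisfies
$$\Theta=\int_0^T\frac{v-I}{u}\mathbf 1_{G^c}\,dt\le\frac{C(|n|+1)}b+\frac{C\sqrt\Theta\,\|I\|}{b^2}.$$
Hence $\sqrt\Theta\le Ca^{-1/5}\sqrt{|n|}+D$.

*Step 2: replacing $u$ by impulses.* We may assume that $\sigma$ visits $G$. Let $j(t)$ be the index of the component of $G$ visited last. Before the first visit, let it be the index of the component visited first. Let $t_1<\dots<t_m\le T$ be the jumps of $j$. Then $|n|\le m+2$, so we may assume $m\ge1$. Put
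$$g(t)=\sum_{t_i<t}e^{-2\lambda(t-t_i)},\qquad R=\|g\|_{L^2(0,\infty)},\qquad y_i=g(t_i)+\tfrac12 .$$
Integrating $(g^2)'$ gives $2\lambda R^2=\sum y_i\ge m/2$. Hence $\sqrt{|n|}\le C\sqrt a\,R+2$.

With $T_i=t_{i+1}-t_i$,
$$\coth\lambda T_i=\frac{y_i+y_{i+1}}{1+y_i-y_{i+1}}\ge y_i+y_{i+1}+y_{i+1}^2-y_i^2 .$$
Summing, and using $y_1=\frac12$, we obtain
$$4\lambda^2R^2\le\lambda+\sum_{i<m}\lambda\coth\lambda T_i . \tag{12}$$

Let $\chi'=\mathbf 1_{G^c}$ with $\chi(0)=0$. Then
$$u=u\mathbf 1_G-I\mathbf 1_{G^c}+\tfrac d{dt}\chi(\sigma).$$
The difference $\chi(\sigma)-(\Delta-2b)j$ is bounded by $\Delta$ and vanishes when $\sigma\in G$. The operators $\mathcal L$ and $p\mathcal L$ have norms $1/(2\lambda)$ and $1$. By Step 1,
$$\|\mathcal Lu\|\le\Delta R+\Delta\sqrt\Theta+\frac{\|u\mathbf 1_G\|+\|I\|}{2\lambda}+D\le(\Delta+Ca^{1/10})R+D. \tag{13}$$
Step 1 also gives $\|I\|\le Ca^{3/2}R+D$.

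*Step 3: the cost of the impulses.* Call the gap $[t_i,t_{i+1}]$ *good* if both of its jumps are upward. A good gap contains a subinterval on which $\sigma$ crosses a component of $G$ upward while staying inside it. Apply Lemma 4 on these subintervals with $M=a^{-1/20}$. Since $\coth$ decreases, Minkowski's inequality gives
$$\Big(\sum_{\rm good}\lambda\coth\lambda T_i\Big)^{1/2}\le(1+1/M)\,c\|x\|+2M\|I\|/b .$$

Each downward jump ends a downward passage between two components of $G$. On that passage $\int I^2\ge-4\int uv\ge1/C$. So at most $C\|I\|^2$ gaps are not good.

On every gap, $\Delta-2b\le CT_i+\int|I|$. This yields
$$\lambda\coth\lambda T_i\le\lambda+\frac1{T_i}\le C\Big(1+\int_{t_i}^{t_{i+1}}I^2\Big).$$
The gaps that are not good therefore contribute at most $C\|I\|^2$ to (12).

Since $M\|I\|/b\le Ca^{21/20}R+D$, inequality (12) becomes
$$2a(1-o(1))R\le\|x\|+D .$$
On the other hand, (11) and (13) give
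$$\|x\|\le2a(1-\eta)(1+o(1))R+D .$$
The terms $o(1)$ depend only on $a$ and $\varphi_0$. So, for small $a$, the quantity $R$ is bounded uniformly in $T$, and hence so is $n$. Thus $\kappa^*\ge(1-\eta)2a/\Delta$. ∎

## VI. Conclusion

Over filters with Nyquist curve in a disc, the frequency-algebraic criterion is exact precisely for detectors with homometric lobes. For these detectors, the worst-case number of slips per unit energy grows as the inverse square of the distance to the threshold. For all others it stays bounded, and locking persists beyond the threshold.

For the sine-shaped detector we have determined the true threshold asymptotically at both ends of the detuning range. At intermediate detunings we have only the two-sided bounds of Theorem 4, and the exact value remains open.
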